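# A short convergence and complexity proof for an outer space branch-and-bound algorithm for linear multiplicative problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Gao gave an outer space branch-and-bound algorithm for minimizing, over a nonempty polytope, a product of positive affine functions with nonzero real exponents. We give a short, self-contained proof of their convergence theorem and of their iteration bound, with the same constant and for every tolerance $\epsilon>0$. As in their definition, the tolerance refers to the logarithm of the objective. Upper bounds are evaluated at feasible points, which is necessary when an exponent is negative. The proof bounds both relaxation errors together by one convex function of one variable, which only has to be evaluated at the ends of an interval. No limiting argument is needed. For a fixed instance with $p$ factors, the proof also improves the bound from $O(\epsilon^{-p})$ to $O(\epsilon^{-p/2})$.

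**Keywords:** global optimization; linear multiplicative problem; branch and bound; iteration complexity

**Mathematics Subject Classification:** 90C26, 90C57

## 1. Introduction

The subject of this paper is the linear multiplicative problem

$$(\mathrm{LMP}):\quad \min\ f(y)=\prod_{i=1}^p(c_i^Ty+d_i)^{\alpha_i}\quad\text{s.t.}\quad y\in\mathcal Y=\{y\in\mathbb R^n\mid Ay\le b\}.$$

Throughout, $\mathcal Y$ is nonempty and bounded, each $\alpha_i$ is a nonzero real number, and each $c_i^Ty+d_i$ is positive on $\mathcal Y$.

LMP is NP-hard [1], and branch and bound is a standard way to solve it. Secant bounds on rectangles go back to Falk and Soland [2], and Kuno [3] applied them to the logarithm of a product. Outer space algorithms with iteration estimates include the rectangular methods [4,5] and the simplicial method [6]. We analyze the algorithm of Huang and Gao [5]. Their main results say that it converges [5, Theorem 5] and that, for $\epsilon\in(0,1)$, it finds a global $\epsilon$-optimal solution within

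$$2^{\,p\left\lceil\log_2\frac{p\theta\lambda\Omega(\mathcal H^0)}{\epsilon}\right\rceil}-1\tag{1.1}$$

iterations [5, Theorem 6]. The constants are recalled in Section 3.4, and a negative ceiling is read as zero. Their analysis estimates the errors of the objective and of the constraints separately, proves convergence through subsequences, and then counts rectangles.

We prove both theorems without using any result of [5]. The proof differs from theirs as follows.

(1) One convexity argument, Lemma 1, replaces the separate error estimates and covers both signs of the exponents.

(2) One bound on the depth of the search tree replaces the subsequence argument. It gives termination for every $\epsilon>0$, the rate $O(\epsilon^{-p/2})$, and (1.1) for $\epsilon\le4p\max_i|\alpha_i|$. A volume comparison gives (1.1) for the remaining tolerances.

(3) The returned point is feasible. The proof of [5, Lemma 2] treats a solution of the relaxation as feasible, which can fail if some $\alpha_i<0$. We make it feasible by recomputing the auxiliary variables from $y$. This changes nothing if all exponents are positive.

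The counting methods are not new. Depth bounds for subdivision trees appear, for example, in [7,8], and our volume comparison is in the spirit of continuous amortization [7]. It is also known that second-order bounds reduce the size of a search tree [9,10]. Our contribution is the joint estimate of Lemma 1 and the resulting analysis of this algorithm.

Section 2 recalls the relaxation and proves Lemma 1. Section 3 states the algorithm and proves the two theorems. Section 4 gives two examples that explain the formulation, and Section 5 concludes.

## 2. The equivalent problem and its linear relaxation

Let $I^+=\{i\mid\alpha_i>0\}$, $I^-=\{i\mid\alpha_i<0\}$, $\zeta_i=|\alpha_i|$ and $z_i(y)=c_i^Ty+d_i$. Put

$$\tau_i(y)=\begin{cases}z_i(y),&i\in I^+,\\ 1/z_i(y),&i\in I^-,\end{cases}\qquad \mathcal L(t)=\sum_{i=1}^p\zeta_i\ln t_i,\qquad F(y)=\mathcal L(\tau(y))=\ln f(y).$$

Then LMP is equivalent to finding $v=\min_{\mathcal Y}F$. This is problem ELMP1 of [5], whose feasible points are determined by $y$ through $t=\tau(y)$ and $z_i=z_i(y)$. The initial rectangle is $\mathcal H^0=\prod_i[l_i^0,u_i^0]$, where $l_i^0=\min_{\mathcal Y}\tau_i>0$ and $u_i^0=\max_{\mathcal Y}\tau_i$.

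Let $\mathcal H=\prod_i[l_i,u_i]\subseteq\mathcal H^0$. On $[l_i,u_i]$, let $g_i$ be the secant of $\ln s$ and $\overline\psi_i$ the secant of $1/s$ (both constant if $l_i=u_i$). Define

$$\psi_i(s)=\frac{2}{\sqrt{l_iu_i}}-\frac{s}{l_iu_i},\qquad\text{so that}\qquad s\,\psi_i(s)=1-\Big(1-\frac{s}{\sqrt{l_iu_i}}\Big)^2.\tag{2.1}$$

The relaxation used in [5] is

$$(\mathrm{LRP}(\mathcal H)):\ \begin{cases}\min&\sum_{i=1}^p\zeta_ig_i(t_i)\\ \text{s.t.}&t_i=z_i(y),\quad i\in I^+,\\ &\psi_i(t_i)\le z_i(y)\le\overline\psi_i(t_i),\quad i\in I^-,\\ &y\in\mathcal Y,\quad t\in\mathcal H.\end{cases}$$

Write $LB(\mathcal H)$ for its value ($+\infty$ if it is infeasible) and $y(\mathcal H)$ for the $y$-part of any optimal solution. By (2.1), the convexity of $1/s$ and the concavity of $\ln s$, we have $\psi_i(s)\le1/s\le\overline\psi_i(s)$ and $\ln l_i\le g_i(s)\le\ln s$ on $[l_i,u_i]$. Hence

$$LB(\mathcal H)\ge\mathcal L(l),\qquad\text{and}\qquad LB(\mathcal H)\le F(y)\ \text{ for all }y\in\mathcal Y\text{ with }\tau(y)\in\mathcal H.\tag{2.2}$$

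**Lemma 1.** *Let $0<\sigma<1$. If $\mathrm{LRP}(\mathcal H)$ is feasible and $u_i\le(1+\sigma)^2l_i$ for all $i$, then*

$$F(y(\mathcal H))-LB(\mathcal H)\le-\ln(1-\sigma^2)\sum_{i=1}^p\zeta_i.$$

*Proof.* By (2.1), $1-\sigma^2\le s\psi_i(s)\le1$ on $[l_i,u_i]$. So an optimal solution $(y,t)$ satisfies $\tau_i(y)\le1/\psi_i(t_i)$: for $i\in I^-$ this is a constraint, and for $i\in I^+$ it holds because $\tau_i(y)=t_i$. Therefore

$$\ln\tau_i(y)-g_i(t_i)\le-\ln\psi_i(t_i)-g_i(t_i).$$

The right side is convex in $t_i$, so it is largest at an endpoint $s\in\{l_i,u_i\}$. There it equals $-\ln(s\psi_i(s))\le-\ln(1-\sigma^2)$. Multiply by $\zeta_i$ and sum. □

## 3. The branch-and-bound algorithm and its analysis

### 3.1. Branching

A rectangle is bisected at the midpoint of a longest edge. The length of that edge is denoted by $\Omega(\mathcal H)$.

### 3.2. Compression

Let $UB$ be the current upper bound. A rectangle with $\mathcal L(l)>UB$ is discarded. Otherwise each $u_i$ is replaced by

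$$\min\big\{u_i,\ l_i\exp\big((UB-\mathcal L(l))/\zeta_i\big)\big\}.$$

Since $\mathcal L$ is increasing, only points with $\mathcal L(t)>UB$ are removed. The lower corner of a surviving rectangle does not move.

### 3.3. The algorithm

**Step 0.** Solve $\mathrm{LRP}(\mathcal H^0)$. Set $\hat y=y(\mathcal H^0)$, $UB=F(\hat y)$ and $Q=\{\mathcal H^0\}$.

**Step 1.** Delete from $Q$ every $\mathcal H$ with $UB-LB(\mathcal H)\le\epsilon$. If $Q$ is empty, return $\hat y$.

**Step 2.** Remove from $Q$ a rectangle with least $LB$, bisect it, and compress both halves.

**Step 3.** For each surviving half $\mathcal H$ whose relaxation is feasible, add $\mathcal H$ to $Q$, and if $F(y(\mathcal H))<UB$, set $\hat y=y(\mathcal H)$ and $UB=F(\hat y)$. Go to Step 1.

This is the algorithm of [5], with each candidate evaluated at the feasible point that its $y$-part determines. An iteration is one bisection, and ties are broken arbitrarily.

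**Definition 1** ([5]). *A point $\hat y\in\mathcal Y$ is a global $\epsilon$-optimal solution if $F(\hat y)\le v+\epsilon$.*

### 3.4. Convergence analysis

The constants in (1.1) are $\theta=2\max_i\zeta_i$ and $\lambda=\max_i1/l_i^0$. For $\epsilon>0$, put

$$M=\lambda\Omega(\mathcal H^0),\qquad\delta=\frac{\epsilon}{p\theta},\qquad\sigma=\sqrt{1-e^{-2\delta}},\qquad w=2\sigma+\sigma^2.$$

For $r>0$, let $N(r)$ be the least integer $N\ge0$ with $M\le2^Nr$. In this notation, (1.1) is $2^{pN(\delta)}-1$.

**Theorem 1.** *For every $\epsilon>0$, the algorithm stops after at most $2^{pN(w)}-1$ iterations and returns a global $\epsilon$-optimal solution.*

*Proof.* Suppose that $\mathcal H\in Q$ and $\lambda\Omega(\mathcal H)\le w$. Then $u_i/l_i\le1+w=(1+\sigma)^2$ for all $i$, and Lemma 1 gives

$$UB-LB(\mathcal H)\le F(y(\mathcal H))-LB(\mathcal H)\le2\delta\sum_i\zeta_i\le\epsilon.$$

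So Step 1 deletes $\mathcal H$. Consequently,

$$\text{every bisected edge is longer than }w/\lambda.\tag{3.1}$$

Bisection halves an edge and compression lengthens none. Hence each coordinate is bisected at most $N(w)$ times along any branch of the search tree. This binary tree therefore has depth at most $pN(w)$, so it has at most $2^{pN(w)}-1$ internal vertices. There is one internal vertex per iteration.

Let $y^*$ minimize $F$. Compression never removes $\tau(y^*)$, because $\mathcal L(\tau(y^*))=v\le UB$. By (2.2), a rectangle containing $\tau(y^*)$ has $LB\le v$, so it can be deleted only if $UB\le v+\epsilon$. Since $Q$ ends up empty and $UB$ never increases, the output satisfies $F(\hat y)\le v+\epsilon$. □

This proves [5, Theorem 5] and shows that the infinite run allowed there does not occur. Since $w\sim2\sqrt{2\delta}$ as $\delta\to0$, the number of iterations is $O(\epsilon^{-p/2})$ for a fixed instance.

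**Remark 1.** The same proof covers an infinite run with $\epsilon=0$. Fix $\eta>0$. While $UB>v+\eta$, the selected rectangle has $LB\le v<UB-\eta$. Thus (3.1) holds with $w$ computed from $\eta$, and this phase is finite. Hence $UB\to v$, and every accumulation point of the incumbents minimizes $f$.

### 3.5. Complexity analysis

**Theorem 2.** *For every $\epsilon>0$, the algorithm returns a global $\epsilon$-optimal solution after at most $2^{pN(\delta)}-1$ iterations, which is the bound (1.1).*

*Proof.* From $\sigma<1$ and $e^{2\delta}\ge1+2\delta$ we get

$$w\ge3\sigma^2\ge\frac{6\delta}{1+2\delta}\ge\min\{\delta,2\}.$$

For $\delta\le2$, the claim therefore follows from Theorem 1.

Now let $\delta>2$, and suppose that there are $k\ge1$ iterations. Put $R=1+M$ and use the coordinates $x_i=1+\lambda(t_i-l_i^0)$. Then $\mathcal H^0$ lies in $[1,R]^p$, and by (3.1) every bisected edge is longer than $2$. Give $\mathcal H^0$ the *cell* $[1,R]^p$. Whenever a rectangle is bisected, cut its cell along the same hyperplane. Cells are never compressed or discarded. By induction, each rectangle lies in its cell and shares its lower corner, and all edges of cells are longer than $1$. The $k+1$ final cells tile $[1,R]^p$.

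Take a final cell $C$, and let $\mathcal H$ be the rectangle whose bisection produced it. Let $l$ be the lower corner of $\mathcal H$, with new coordinates $a$. Since $\lambda l_i\ge a_i$ and $\lambda(u_i^0-l_i)\le R-a_i$, we have $u_i^0/l_i\le R/a_i$. As $\mathcal H$ survived Step 1, (2.2) gives

$$p\theta\delta<UB-LB(\mathcal H)\le\mathcal L(u^0)-\mathcal L(l)\le\theta\sum_i\ln\sqrt{R/a_i}.\tag{3.2}$$

Now take square roots of all coordinates. The $i$th edge of $C$ contains an interval of some length $h\ge1$ inside $[a_i,a_i+2h]$, namely half of the edge of $\mathcal H$ in the bisected coordinate and $[a_i,a_i+1]$ in the others. Since $a_i+2h\le3a_ih$, the image of this interval has length at least $h/(2\sqrt{3a_ih})\ge1/\sqrt{12a_i}$. By (3.2) and $e^\delta/\delta\ge e^2/2>\sqrt{12}$, the image of $C$ has volume at least

$$\prod_i\frac1{\sqrt{12a_i}}\ge\Big(\frac{e^\delta}{\sqrt{12R}}\Big)^p\ge\Big(\frac{\delta}{\sqrt R}\Big)^p.$$

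The $k+1$ images tile $[1,\sqrt R]^p$. Hence

$$k+1\le\Big(\frac{R-\sqrt R}{\delta}\Big)^p\le\Big(\frac M\delta\Big)^p\le2^{pN(\delta)}.\qquad\square$$

## 4. Examples

The proofs above do not depend on these examples.

**Example 1.** Let $f(y)=1/y$ on $[1/4,1]$, so that $\mathcal H^0=[1,4]$ and $v=0$. The point $(y,t)=(3/4,1)$ is optimal for $\mathrm{LRP}(\mathcal H^0)$. It has $\mathcal L(t)=LB(\mathcal H^0)=0$, although $F(y)=\ln(4/3)$. Thus the relaxed value $\mathcal L(t)$ does not certify the quality of $y$, and candidates have to be evaluated by $F$.

With $\epsilon=0.3$, the algorithm may return $y=3/4$, for which $f(y)-\min f=1/3>\epsilon$. The guarantee is therefore that of Definition 1, namely $f(\hat y)\le e^\epsilon\min f$. The additive inequality for $f$ written at the end of the proof of [5, Theorem 6] does not follow from it. An additive error of at most $\eta$ in $f$ is obtained by taking $\epsilon=\ln(1+\eta/f(y^0))$ for any $y^0\in\mathcal Y$.

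**Example 2.** Let $f(y)=y^{-1}(1+y)^4$ on $[\eta,1]$, where $0<\eta<1/4$, and let $\mathcal H=[1,4]\times[1+\eta,2]$. For fixed $y$, the best choice in $\mathrm{LRP}(\mathcal H)$ is $t_1=\max\{1,4(1-y)\}$. The resulting objective has slope at least $2-\frac43\ln4>0$ in $y$. So $y(\mathcal H)=\eta$, and

$$F(y(\mathcal H))-LB(\mathcal H)\ge\ln\frac1{4\eta}.$$

This is unbounded as $\eta\to0$, while $p\theta\lambda\Omega(\mathcal H)=48$. The gap bound $p\theta\lambda\Omega(\mathcal H)$ used in [5] therefore does not extend to feasible candidates on wide rectangles. This is why the proof of Theorem 2 treats $\delta>2$ separately.

## 5. Conclusions

With upper bounds evaluated at feasible points and the tolerance measured on $\ln f$, the convergence of the Huang–Gao algorithm follows from one convexity estimate and the depth of a binary tree. The same two steps give $O(\epsilon^{-p/2})$ iterations for a fixed instance, and the bound (1.1) for $\epsilon\le4p\max_i|\alpha_i|$. A volume comparison extends (1.1) to every positive tolerance.

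## Use of AI tools declaration

This article was written by an AI system.
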